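\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Attitude Consensus of Spacecraft Formations with Time-Varying Communication Delays: Explicit Bounds and the High-Gain Delay Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the delay margin $h^*(\gamma)$ of the attitude consensus law of Nair and Subbarao with damping gain $\gamma$. Each link has its own bounded delay, which may vary arbitrarily fast. The graph is strongly connected, or has a spanning tree and delays that obey a non-degeneracy assumption. A time domain argument gives a delay bound that holds on all connected undirected graphs and is asymptotically exact on bipartite ones as $\gamma\to0$. A frequency domain argument gives an explicit bound on directed graphs, which is positive exactly when the delay-free formation reaches consensus. The main result is that, for a fixed network, $h^*(\gamma)$ has order $\ln\gamma/\gamma$ as $\gamma\to\infty$. We find the best constant in the lower bound that depends on the topology alone. In particular, $h^*\sim4\ln\gamma/(N\gamma)$ on a directed ring of $N$ spacecraft and $h^*\sim2\ln\gamma/\gamma$ on every connected bipartite undirected graph.
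\end{abstract}

\section{Introduction}
Spacecraft flying in formation often have to agree on an attitude using only the data sent by their neighbors. After feedback linearization this becomes a consensus problem for double integrators. Without delays, Ren and Atkins \cite{ren} give a sufficient condition on the damping gain, and Yu, Chen and Cao \cite{yu} give the exact condition.

Constant communication delays have been studied at length. Yang, Bertozzi and Wang \cite{yang} use frequency domain arguments, and Cepeda-Gomez and Olgac \cite{cepeda} compute exact stability regions when all links have the same delays. M\"unz, Papachristodoulou and Allg\"ower \cite{munz} treat unequal constant delays on undirected graphs. Meng et al.\ \cite{meng} give Lyapunov conditions and observe that the delay damps the common velocity. Jeong, Lee and Shim \cite{jeong} describe a related slowdown in strongly coupled networks.

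For time-varying delays, Proskurnikov and Calafiore \cite{prosk} prove first-order consensus under any delay bound. Qin and Gao \cite{qin} do so for sampled double integrators by adding absolute velocity damping. Bhusal and Subbarao \cite{bhusal} give sufficient LMIs when an agent's own state is also delayed and the delay derivatives are below one.

Nair and Subbarao \cite{ns} consider purely relative feedback in which only the neighbors' data are delayed. Their main result (Theorem 2 of \cite{ns}) is a small-gain bound on the largest delay, with no dependence on the delay derivatives. That bound has to hold at every frequency. Zero is a multiple eigenvalue of the delay-free closed loop, so the bound tends to zero at low frequency and, as printed, admits no positive delay. Even if multiplicities are ignored, it is at most $1/(1+\gamma)$. We show below that the value $9.6346$ s reported for their example is not a valid bound.

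This paper keeps the control law of \cite{ns} and estimates its delay margin from both sides. The delays are only assumed measurable and bounded, subject to Assumption~\ref{as} when the graph is not strongly connected. Theorems~\ref{t1} and~\ref{t2} give explicit bounds for undirected and directed graphs. Theorem~\ref{t3}, the main result, shows that for a fixed network the margin has order $\ln\gamma/\gamma$ at high gain, and it identifies the best constant that is valid for all weights on a given graph. The true margin therefore exceeds any bound of order $1/\gamma$ by an unbounded factor. We know of no earlier determination of this order or constant.

\section{Problem Formulation}
\subsection{Modified Rodrigues Parameters}
A spacecraft with Modified Rodrigues Parameters (MRPs) $\bm\sigma$, angular velocity $\bm\omega$, inertia $\bm J$ and torque $\bm\tau$ obeys
\[
\dot{\bm\sigma}=\bm P(\bm\sigma)\bm\omega,\qquad
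\bm J\dot{\bm\omega}=-[\tilde{\bm\omega}]\bm J\bm\omega+\bm\tau .
\]
Here $[\tilde{\bm a}]$ is the cross-product matrix, and $\bm P=\frac14\big(2[\tilde{\bm\sigma}]+2\bm\sigma\bm\sigma^T+(1-\bm\sigma^T\bm\sigma)I\big)$ is invertible. As in \cite{ns}, the shadow set is not used and consensus is understood in MRP coordinates.

\subsection{Feedback Linearization}
The torque $\bm\tau=[\tilde{\bm\omega}]\bm J\bm\omega+\bm J\bm P^{-1}(\bm u-\dot{\bm P}\bm\omega)$ gives $\ddot{\bm\sigma}=\bm u$. The control law below acts on each of the three components separately. We therefore follow one component $x_i$ of spacecraft $i$, with rate $v_i=\dot x_i$.

\subsection{Consensus of Spacecraft Formation}
The adjacency matrix $\A=[a_{ij}]$ of the $N$ spacecraft is nonnegative, with zero diagonal and unit row sums, and $L=I-\A$. There is a link $j\to i$ when $a_{ij}>0$. Cycles are always directed. The graph is assumed to have a directed spanning tree. The nodes from which all nodes can be reached form a strongly connected \emph{root component} $R$, of size $n\ge2$, which receives no link from outside. The remaining nodes form the set $F$ of \emph{followers}.

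A solution reaches \emph{consensus} if $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$.

\subsection{Control Law and Delay Margin}
Let $\tau_{ij}(t)$ be the delay on the link $j\to i$, and let $\gamma>0$. The law of \cite{ns} is
\begin{equation}\label{sys}
\dot x_i=v_i,\qquad
\dot v_i=u_i=-y_i(t)+\sum_ja_{ij}\,y_j(t-\tau_{ij}(t)),\qquad y=x+\gamma v .
\end{equation}
Initial histories are continuous. After shifting the time origin, we may take the history to be a piece of a solution.

\begin{assumption}\label{as}
The delays are Borel functions with values in $[0,h]$. Either some delay inside $R$ has infinite integral over $[0,\infty)$, or all delays have finite integrals.
\end{assumption}

The second sentence is automatic on a strongly connected graph. In general it cannot be dropped. Suppose that the delays inside $R$ vanish and that $x_i=t$ on $R$. Let all other delays equal a constant $\tau>0$. Consensus would give a follower both $v_i\to1$ and $\dot v_i\to-\tau$, which is impossible.

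The \emph{delay margin} $h^*(\gamma)$ is the supremum of those $h$ for which every solution reaches consensus under all delays obeying Assumption~\ref{as}. It is zero if there is no such $h$. We say that a solution \emph{settles} if it reaches consensus, the $v_i$ have a common limit $v_\infty$, and $v_\infty=0$ unless all delays are integrable.

\section{Stability Analysis}
We first record the delay-free condition and reduce the problem to the root component.

\begin{lemma}[\cite{yu}]\label{free}
Let $\gamma_0$ be the maximum of $|\mathrm{Im}\,\lambda|/(|\lambda|\sqrt{\mathrm{Re}\,\lambda})$ over the nonzero eigenvalues $\lambda$ of $L$. The polynomials $s^2+\lambda(1+\gamma s)$ are all Hurwitz if and only if $\gamma>\gamma_0$. This is also necessary and sufficient for consensus without delays.
\end{lemma}

Let $\A_F$ and $L_F$ be the principal submatrices indexed by $F$, and write $\mathrm{spr}$ for the spectral radius. Note that $\mathrm{spr}(\A_F)<1$. Let $g$ be the impulse response of $(1+\gamma s)/(s^2+\gamma s+1)$. For $\gamma=\alpha+\alpha^{-1}$ with $\alpha>1$,
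\begin{equation}\label{g}
g(t)=\frac{\alpha^2e^{-\alpha t}-\alpha^{-2}e^{-t/\alpha}}{\alpha-\alpha^{-1}},
\qquad\text{so that}\qquad \|g\|_{L_1}\le\frac{\gamma}{\sqrt{\gamma^2-4}} .
\end{equation}

\begin{lemma}\label{fol}
Let Assumption~\ref{as} hold and let the root component settle. Then the whole formation settles if either
\begin{itemize}
\item[(a)] $\|g\|_{L_1}\,\mathrm{spr}(\A_F)<1$, or
\item[(b)] $\gamma>\gamma_0$ and $h\Lambda_F<1$, where $\Lambda_F$ is the peak-to-peak gain, in the maximum norm, of $s(1+\gamma s)(s^2I+(1+\gamma s)L_F)^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let node $1$ be in $R$. For $i\in F$ put $\xi_i=x_i-x_1$ and $\eta_i=y_i-y_1$. Then
\[
\ddot\xi_i+\eta_i=\sum_{j\in F}a_{ij}\eta_j(t-\tau_{ij})+f_i,\qquad
f_i=v_\infty\sum_j(a_{1j}\tau_{1j}-a_{ij}\tau_{ij})+o(1).
\]
By Assumption~\ref{as}, $f$ is the sum of an integrable function and a function tending to zero. So it suffices to show that the unforced system is uniformly exponentially stable.

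Under (a), $\eta$ is a free response plus the convolution of $g$ with the delayed sum. This loop has gain below one in a suitably weighted maximum norm. Under (b), the system is $\ddot\xi+L_F\eta=-d$ with $|d(t)|_\infty\le h\sup_{[t-h,t]}|\dot\eta|_\infty$. The map from $d$ to $\dot\eta$ is stable by Lemma~\ref{free} and has gain $\Lambda_F$. In both cases the strict small-gain inequality survives multiplication of all signals by $e^{\nu t}$ for small $\nu>0$, which gives the required stability.
\end{proof}

From now on, in lemmas and in proofs that concern the root component, $\A$, $L$ and all vectors are restricted to $R$. Let $\bm\pi=(\pi_i)$ be the positive vector with $\bm\pi^T\A=\bm\pi^T$ and $\sum\pi_i=1$.

\subsection{Time Domain Approach}
In this subsection and the next, norms and adjoints refer to the inner product $\langle a,b\rangle=\sum\pi_i\bar a_ib_i$. Put $\bar v=\bm\pi^Tv$ and
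\begin{equation}\label{d}
d_i(t)=\sum_ja_{ij}\int_0^{\tau_{ij}(t)}\dot y_j(t-s)\,ds,
\qquad\text{so that}\qquad u=-Ly-d,\quad \dot{\bar v}=-\bm\pi^Td .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|d(t)|^2\le h\sum_{i,j}\pi_ia_{ij}\int_0^{\tau_{ij}(t)}\dot y_j(t-s)^2\,ds .
\end{equation}

\begin{lemma}\label{l2}
Let $\gamma>\gamma_0$. The root component settles if $d\in L_2$, or if $u$ and $v-\bar v\one$ are both in $L_2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{free}, the projections of $x$ and $v$ by $I-\one\bm\pi^T$ form the state of a stable system driven by $d$. Hence $d\in L_2$ implies consensus, and it also implies the second hypothesis.

Assume the second hypothesis. Then $\Xi(t)=\int_{t-h}^t|\dot y(s)-\bar v(t)\one|^2ds$ is integrable, because
\[
\dot y(s)-\bar v(t)\one=v(s)-\bar v(s)\one+\gamma u(s)-\one\int_s^t\bm\pi^Tu .
\]
With $\theta=\sum\pi_ia_{ij}\tau_{ij}$, Eq.~\eqref{d} gives $|\dot{\bar v}+\theta\bar v|\le\sqrt{\theta\,\Xi}$. Therefore $\frac{d}{dt}\bar v^2\le-\theta\bar v^2+\Xi$. It follows that $\bar v$ converges and that $\int\theta\bar v^2<\infty$. The limit is thus zero unless $\theta$ is integrable. Finally, \eqref{cs} gives $|d|^2\le2h(\theta\bar v^2+\Xi)$, so $d\in L_2$.
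\end{proof}

We call the network \emph{undirected} if $\A$ is obtained by normalizing the rows of a symmetric matrix. Then $\pi_ia_{ij}=\pi_ja_{ji}$. The delays need not be symmetric.

\begin{theorem}\label{t1}
On a connected undirected network of any size and with any weights, every solution of \eqref{sys} with Borel delays in $[0,h]$ settles if
\begin{equation}\label{und}
h\,(\sqrt2+2\gamma+h)^2<4\gamma .
\end{equation}
If the graph is also bipartite, then $h^*(\gamma)\le\sqrt2\arctan(\sqrt2\gamma)$, and hence $h^*(\gamma)\sim2\gamma$ as $\gamma\to0$.
\end{theorem}
\begin{proof}
Here $L$ is self-adjoint and nonnegative, and $\gamma_0=0$. Let $B=\sqrt2+2\gamma+h$ and $\alpha=\sqrt2/B$, and define
\[
V=\tfrac12|v|^2+\tfrac\alpha2\langle x,Lx\rangle+\tfrac{1-\alpha}2\langle y,Ly\rangle\ge0 .
\]
From $Ly=-u-d$ and $\dot y=v+\gamma u$ we obtain
\[
\dot V=-\alpha\gamma\langle v,Lv\rangle-(1-\alpha)\gamma|u|^2-\langle d,\,v+(1-\alpha)\gamma u\rangle .
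\]
Insert \eqref{d} in the last term and use $-ab\le(a-b)^2/4$. That term is then at most $\frac14\int_0^h\sum\pi_ia_{ij}\Delta_{ij}(t,s)^2ds$, where
\[
\Delta_{ij}(t,s)=v_i(t)-v_j(t)+\int_{t-s}^tu_j+(1-\alpha)\gamma u_i(t)-\gamma u_j(t-s).
\]
Let $X^2=\int_0^{t_1}\langle v,Lv\rangle$ and $U^2=\int_{-h}^{t_1}|u|^2$. We have $\sum\pi_ia_{ij}(v_i-v_j)^2=2\langle v,Lv\rangle$. For each $s\in[0,h]$, Minkowski's inequality and convexity give
\[
\int_0^{t_1}\sum\pi_ia_{ij}\Delta_{ij}^2\,dt\le\big(\sqrt2X+(2\gamma+h)U\big)^2\le B^2\big(\alpha X^2+(1-\alpha)U^2\big).
\]
Consequently
\[
(\gamma-hB^2/4)\big(\alpha X^2+(1-\alpha)U^2\big)\le V(0)+\gamma\int_{-h}^0|u|^2 .
\]
Under \eqref{und}, $X$ and $U$ are bounded independently of $t_1$, and Lemma~\ref{l2} applies.

On a bipartite graph, let all delays equal $\sqrt2\arctan(\sqrt2\gamma)$. Substitution shows that $x_i=\pm\cos\sqrt2t$, with opposite signs on the two sides, solves \eqref{sys}. This delay is at most $2\gamma$, while \eqref{und} allows $h=(2-o(1))\gamma$ as $\gamma\to0$.
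\end{proof}

\subsection{Frequency Domain Approach}
On the root component, the transfer function from $-d$ to $v$ is
\[
\mathbf T(s)=s\big(s^2I+(1+\gamma s)L\big)^{-1}=\frac{\Pi}{s}+\mathbf T_0(s),\qquad \Pi=\one\bm\pi^T .
\]
For $\gamma>\gamma_0$ the part $\mathbf T_0$ is stable and strictly proper. The pole at the origin obstructs a direct small-gain argument, but it can be handled by passivity. We do this with an integral quadratic constraint, in the spirit of Kao and Rantzer \cite{kao}. With $\mathrm{Re}\,M=(M+M^*)/2$ and suprema over real $\omega\ne0$, define
\[
\beta_1=\sup\lambda_{\max}\big(-\mathrm{Re}\,(\A\mathbf T(\jmath\omega))\big),\quad
\beta_2=\sup\big\|(I-\A^*\A)^{1/2}\mathbf T(\jmath\omega)\big\|,\quad
\beta_3=\sup\|\omega\mathbf T(\jmath\omega)\| .
\]
We have $\|\A\|=1$ and $\A\Pi=\A^*\Pi=\Pi=\Pi^*$. Hence $\mathbf T$ may be replaced by $\mathbf T_0$ in $\beta_1$ and $\beta_2$. All three constants are finite and nonnegative, and $\beta_3\ge1$.

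\begin{theorem}\label{t2}
The margin $h^*(\gamma)$ is positive if and only if $\gamma>\gamma_0$. In that case every solution of \eqref{sys} under Assumption~\ref{as} settles if
\begin{equation}\label{dir}
h\big(\beta_1+\beta_2+(\gamma+h)\beta_3\big)<1
\end{equation}
and, when there are followers, (a) or (b) of Lemma~\ref{fol} holds.
\end{theorem}
\begin{proof}
If $\gamma\le\gamma_0$, consensus fails with zero delays. If $\gamma>\gamma_0$, then \eqref{dir} and (b) hold for small $h$. By Lemmas~\ref{fol} and~\ref{l2}, it remains to show that \eqref{dir} implies $d\in L_2$ on the root component.

Let $h>0$, $B=\beta_2+(\gamma+h)\beta_3$ and $\alpha=hB/2\in(0,1)$. Apply the inequality $ab\ge(1-\alpha)b^2-(a-b)^2/(4\alpha)$ with $a=(\A v)_i(t)$ and $b=\dot y_j(t-s)$. Using \eqref{d} and \eqref{cs}, we get
\begin{equation}\label{iqc}
\frac{1-\alpha}{h}|d|^2\le\langle d,\A v\rangle+\frac1{4\alpha}\int_0^h\sum\pi_ia_{ij}\Delta_{ij}(t,s)^2ds,
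\end{equation}
where now $\Delta_{ij}(t,s)=(\A v)_i(t)-v_j(t)+\int_{t-s}^tu_j-\gamma u_j(t-s)$.

Let $E^2=\int_0^{t_1}|d|^2$, and let $C$ denote constants independent of $t_1$. The integrator contributes
\[
\int_0^{t_1}\langle d,\bar v\one\rangle=-\int_0^{t_1}\bar v\dot{\bar v}\le\bar v(0)^2/2 .
\]
The remainder $v-\bar v\one$ is $-\mathbf T_0d$ plus a decaying free response. Parseval's identity, applied to $d$ truncated at $t_1$, therefore gives $\int_0^{t_1}\langle d,\A v\rangle\le\beta_1E^2+C(1+E)$.

Next, $\sum\pi_ia_{ij}((\A v)_i-v_j)^2=|(I-\A^*\A)^{1/2}v|^2$. The $L_2[0,t_1]$ norm of $(I-\A^*\A)^{1/2}v$ is at most $\beta_2E+C$, and that of $u$ is at most $\beta_3E+C$. By Minkowski's inequality, $\int_0^{t_1}\sum\pi_ia_{ij}\Delta_{ij}^2\,dt\le(BE+C)^2$ for each $s\in[0,h]$. Integrating \eqref{iqc} now yields
\[
(1/h-\beta_1-B)E^2\le C(1+E).
\]
So $E$ is bounded.
\end{proof}

\subsection{High-Gain Approach}
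The two bounds above are $O(1/\gamma)$ for large $\gamma$. To go further, take $\gamma t$ as the new time, rescale the delays accordingly, and put
\[
\varepsilon=\gamma^{-2},\qquad H=\gamma h,\qquad w=y-x=\gamma v .
\]
Equation~\eqref{sys} becomes
\begin{equation}\label{fast}
\dot x=\varepsilon w,\qquad \dot y=\mathcal Dy+\varepsilon w,\qquad
(\mathcal Dy)_i=-y_i(t)+\sum_ja_{ij}y_j(t-\tau_{ij}(t)),
\end{equation}
with delays in $[0,H]$. In this subsection $|\cdot|$ is the maximum norm or its induced matrix norm.

The margin is governed by the following object. A \emph{wave} on the root component consists of a period $T>0$, lags $\delta_{ij}\ge0$ on the links, not all zero, and numbers $b_i\ge0$ on the nodes, such that
\begin{itemize}
\item[(W1)] the sum of the lags around every cycle is an integer multiple of $T$;
\item[(W2)] $\delta_{ij}+b_i-b_j\le1$ on every link $j\to i$.
\end{itemize}
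Its \emph{width} is $W=T-2\max_ib_i$. Let $\A^0$ be $\A$ with the entries of all links of positive lag set to zero. Since $\A$ is irreducible, $\lambda_0=\mathrm{spr}(\A^0)<1$. Define
\begin{equation}\label{rho}
\rho=\sup W,\qquad \rho_\A=\sup\,(1-\lambda_0)W,
\end{equation}
with suprema over all waves. The number $\rho$ depends only on the graph. The wave with $T=1$, $\delta\equiv1$, $b\equiv0$ shows that $\rho\ge1$.

Informally, a wave is a square oscillation in which each spacecraft keeps rereading the last extreme value of its neighbors. In each half period it loses about $e^{-WH/2}$ by averaging and gains about $\varepsilon$, and the two balance at $H=4\ln\gamma/W$. Long-lived square waves and plateaus are familiar in scalar delay equations \cite{grotta,muller}. The counting of alternations in the next proof is modeled on the discrete Lyapunov functions of Mallet-Paret and Sell \cite{mps}, which Bal\'azs and Garab \cite{balazs} extend to cyclic systems with variable delays.

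Lemmas~\ref{con} and~\ref{suf} hold for any irreducible stochastic $\A$, with loops allowed. For a solution of $\dot z=\mathcal Dz$ with bounded Borel history, let $M(t)$ and $m(t)$ be the supremum and infimum of all components over $[t-H,t]$. By the maximum principle $M$ is nonincreasing and $m$ is nondecreasing. Put $D=M-m$.

\begin{lemma}\label{con}
Let $S>\rho/2$. For all sufficiently large $H$ and all Borel delays in $[0,H]$, every solution of $\dot z=\mathcal Dz$ satisfies $D(t+H^2)\le(1-e^{-SH})D(t)$.
\end{lemma}
\begin{proof}
Suppose not. After normalization there are $H_\nu\to\infty$ and solutions $z^\nu$ with values in $[0,1]$ such that $m(t)<e^{-SH_\nu}$ and $M(t)>1-e^{-SH_\nu}$ for all $t\in[0,H_\nu^2]$. Every nonnegative solution, and in particular $z^\nu$ and $\one-z^\nu$, satisfies
\begin{equation}\label{two}
z_i(t)\ge e^{-(t-s)}z_i(s)\quad(0\le s\le t),\qquad
z_i(t)\ge\tfrac12a_{ij}\min_{[t-H-1,\,t]}z_j\quad(t\ge H+1).
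\end{equation}

\emph{Step 1: limit sets.} Take limits in $\nu$ along a fixed free ultrafilter. Call $\theta\in\mathbb R$ a \emph{low point} of node $i$ if there are $\theta_\nu$ with limit $\theta$ such that
\[
\lim H_\nu^{-1}\ln z_i^\nu\big(H_\nu^2/2+H_\nu\theta_\nu\big)\le-S .
\]
Define \emph{high points} in the same way with $1-z_i^\nu$. The two inequalities \eqref{two} and the bounds on $m$ and $M$ give, respectively:
\begin{itemize}
\item[(i)] A low point and a high point of the same node are at distance at least $S$.
\item[(ii)] For each link $j\to i$, each point $\theta$ of $i$ has a \emph{parent}, that is, a point of $j$ of the same type in $[\theta-1,\theta]$.
\item[(iii)] Each closed interval of length $1$ contains a low point of some node and a high point of some node.
\end{itemize}
By (ii), (iii) and strong connectivity, each closed interval of length $n$ contains points of both types of every node. The points of $i$ therefore split into maximal runs of one type. Call these the blocks $B_i(k)$, $k\in\mathbb Z$, numbered in increasing order and high for even $k$. With $s_i(k)=\inf B_i(k)$ and $\bar s_i(k)=\sup B_i(k)$,
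\begin{equation}\label{blk}
\bar s_i(k)+S\le s_i(k+1)\le s_i(k)+n .
\end{equation}

\emph{Step 2: the blocks eventually correspond.} Fix a link $j\to i$. Let $\theta\in B_i(k)$ and $\theta'\in B_i(k+1)$ have parents $\hat\theta$ and $\hat\theta'$. Since $S>1/2$,
\[
\hat\theta'\ge\theta'-1\ge\theta+S-1>\hat\theta-S .
\]
By (i), this forces $\hat\theta'>\hat\theta$. Thus every block containing a parent of a point of $B_i(k)$ precedes every block containing a parent of a point of $B_i(k+1)$.

Write the index of the first block containing a parent of a point of $B_i(k)$ as $k-2m_{ij}(k)$. The integers $m_{ij}(k)$ are then nonincreasing in $k$. They are also bounded below as $k\to\infty$. Indeed, take a parent in that first block, and continue taking parents around a cycle through the link $j\to i$. We return to node $i$ no later than we started, so at an index at most $k$. For large $k$, each other link $e$ of the cycle lowers the index by at most $2m_e(0)$. Hence $m_{ij}(k)\ge-\sum_em_e(0)$.

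So $m_{ij}(k)$ equals a constant $m_{ij}$ for large $k$. For such $k$, all parents of points of $B_i(k)$ lie in $B_j(k-2m_{ij})$, and therefore
\begin{equation}\label{par}
s_j(k-2m_{ij})\le s_i(k),\qquad \bar s_i(k)\le\bar s_j(k-2m_{ij})+1 .
\end{equation}

\emph{Step 3: averaging produces a wave.} By \eqref{blk} and \eqref{par}, the sequences
\[
s_i(k)-s_j(k-2m_{ij}),\qquad \bar s_i(k)-s_i(k),\qquad s_i(k+1)-s_i(k)
\]
are bounded and nonnegative for large $k$. Apply a Banach limit as $k\to\infty$, and call the results $\delta_{ij}$, $b_i$ and $T_i/2$. Shift invariance, applied to the first sequence, shows that $T_i=T_j$ on each link. So all $T_i$ equal one number $T$. It also shows, by telescoping, that the sum of the $\delta_{ij}$ around a cycle is $T$ times the sum of the $m_{ij}$. Now \eqref{par} gives (W2), and \eqref{blk} gives $T-2b_i\ge2S>\rho$. By the definition of $\rho$, all the $\delta_{ij}$ must vanish.

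Hence the $m_{ij}$ sum to zero around every cycle. By strong connectivity, we can shift the numbering at each node by an even integer so that all $m_{ij}=0$. Then \eqref{par} and strong connectivity show that, for large $k$, the $s_i(k)$ have a common value $s(k)$. By \eqref{blk}, no node has a point of the type of block $k$ in the interval $(s(k+1)-S,\,s(k+1)+S)$. This interval has length $2S>1$, which contradicts (iii).
\end{proof}

Lemma~\ref{con} cannot simply be combined with a small-gain bound on $\varepsilon w$, because the common rate does not decay when the delays vanish. The next proof shows that whenever the delays turn the common rate into disagreement, they also damp it by a comparable amount.

\begin{lemma}\label{suf}
Let $0<\chi<4/\rho$ and $H=\chi\ln\gamma$. For all sufficiently large $\gamma$, every solution of \eqref{fast} with Borel delays in $[0,H]$ settles.
\end{lemma}
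\begin{proof}
Choose $S>\rho/2$ with $S\chi<2$, and put $\Gamma=H^2e^{SH}$. Then $\varepsilon H^2\Gamma\to0$ as $\gamma\to\infty$. By Lemma~\ref{con}, each solution of $\dot z=\mathcal Dz$ converges to some $z_\infty\one$, and
\begin{equation}\label{gam}
\int_s^\infty|z(t)-z_\infty\one|\,dt\le\Gamma D(s).
\end{equation}
Let $K(t,s)$ be the fundamental matrix of this equation, with $K(s,s)=I$ and zero history \cite{hale}. It is nonnegative with row sums at most one, and $K(t,s)\to\one p(s)^T$ as $t\to\infty$. Define
\[
Q(t,s)=\one-K(t,s)\one,\qquad q(s)=1-p(s)^T\one,\qquad \hat q(s)=\sup_{t\ge s}|Q(t,s)|\le1 .
\]
The function $Q(\cdot,s)$ is the solution with history $\one$ before time $s$ and value $0$ at $s$. For $t\ge s$, let $\iota_i(t,s)$ be the sum of the $a_{ij}$ over those $j$ with $t-\tau_{ij}(t)<s$. Treating the history of $Q$ as a forcing term gives
\begin{equation}\label{Q}
Q(t,s)=\int_s^tK(t,\theta)\iota(\theta,s)\,d\theta,\qquad
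q(s)=\int_s^{s+H}p(\theta)^T\iota(\theta,s)\,d\theta .
\end{equation}
Below, $C$ denotes constants that depend only on $\A$.

\emph{Step 1: comparison of $\hat q$ with $q$.} Let $\kappa(s)=|Le^{-Ls}|$, which is at most $2$ and decays exponentially. Let $\pi_*=\min\pi_i$, and choose $l\ge1$ with $\int_l^\infty\kappa\le\pi_*/4$. We claim that
\begin{equation}\label{har}
\hat q(s)\le C\big(q(s)+J(s)\big),\qquad J(s)=\int_s^{s+H+l}q .
\end{equation}

Fix $\theta$ and a node $k$. Let $z(t)$ be the $k$th column of $e^{-L(t-\theta)}$ for $t\ge\theta$, and zero before. For $t>\theta$ it solves $\dot z=\mathcal Dz+f$, where $f_i=\sum_ja_{ij}(z_j(t)-z_j(t-\tau_{ij}))$. Here
\[
|f_i(t)|\le\iota_i(t,\theta)+\int_\theta^t\iota_i(t,s')\kappa(s'-\theta)\,ds' .
\]
Letting $t\to\infty$ in the variation of constants formula gives $\pi_k=p_k(\theta)+\int_\theta^\infty p^Tf$. By \eqref{Q} and Fubini's theorem,
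\begin{equation}\label{pk}
|p_k(\theta)-\pi_k|\le q(\theta)+\int_0^\infty\kappa(s')q(\theta+s')\,ds' .
\end{equation}
Next, $\iota(t,s)$ is nondecreasing in $s$ and $p^T\iota\le1$. So \eqref{Q} gives $q(\theta+s')\ge q(\theta)-s'$ for $s'\ge0$, and hence $\int_\theta^{\theta+1}q\ge q(\theta)^2/2$.

For $\theta\in[s,s+H]$, the right side of \eqref{pk} is therefore at most $\sqrt{2J(s)}+2J(s)+\pi_*/4$. If $J(s)\le\pi_*^2/128$, then all $p_k\ge\pi_*/2$ on $[s,s+H]$, and \eqref{Q} gives $\hat q(s)\le2q(s)/\pi_*$. Otherwise $\hat q(s)\le1\le128J(s)/\pi_*^2$. This proves \eqref{har}.

\emph{Step 2: separating the common rate.} Write $y(t)=y^0(t)+\varepsilon\int_0^tK(t,s)w(s)\,ds$, where $y^0$ is the solution of $\dot z=\mathcal Dz$ with the history of $y$. Define scalar functions $c$, $\xi$, $r$ by
\[
c(t)=y^0_\infty+\varepsilon\int_0^tp^Tw,\qquad \dot\xi=\varepsilon(c-\xi),\quad\xi(0)=0,\qquad r=c-\xi .
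\]
Put $\tilde y=y-c\one$, $\tilde x=x-\xi\one$ and $\tilde w=\tilde y-\tilde x=w-r\one$. Then
\begin{gather}
\dot{\tilde x}=\varepsilon(\tilde y-\tilde x),\qquad
\dot r=-\varepsilon qr+\varepsilon p^T\tilde w,\label{r}\\
\tilde y(t)=y^0(t)-y^0_\infty\one+\varepsilon\int_0^t\Big[\big(K(t,s)-\one p(s)^T\big)\tilde w(s)-\big(Q(t,s)-q(s)\one\big)r(s)\Big]ds .\label{yt}
\end{gather}

\emph{Step 3: closing the loop.} Let $\|\cdot\|$ be the $L_1[0,t_1]$ norm. Let $C'$ denote constants that may depend on $\gamma$ and on the solution, but not on $t_1$. From \eqref{r},
\[
\|\tilde w\|\le2\|\tilde y\|+C',\qquad
\|qr\|\le\|\tilde w\|+C',\qquad
\sup_{[0,t_1]}|r|+\|\dot r\|\le3\varepsilon\|\tilde w\|+C' .
\]
Take $\gamma$ so large that $H\ge l$. For $s\le t_1-2H$, use \eqref{har} together with $|r(s)|\le|r(\theta)|+\int_s^{s+2H}|\dot r|$ for $\theta\in[s,s+2H]$. For the remaining $s$, use $\hat q\le1$. This gives
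\[
\|\hat qr\|\le C\Big(H\|qr\|+H^2\|\dot r\|+H\sup_{[0,t_1]}|r|\Big)\le CH^2\|\tilde w\|+C' .
\]
The solution $K(\cdot,s)\tilde w(s)$ has $D(s)\le2|\tilde w(s)|$. The solution $Q(\cdot,s)$ satisfies $|Q-q\one|\le\hat q(s)$ and $D(s+H)\le\hat q(s)$. Hence \eqref{gam} and \eqref{yt} give
\[
\|\tilde y\|\le2\varepsilon\Gamma\|\tilde w\|+\varepsilon(H+\Gamma)\|\hat qr\|+C'
\le C\varepsilon H^2\Gamma\|\tilde w\|+C' .
\]
For large $\gamma$ the last coefficient is below $1/4$. Therefore $\tilde w$, $\hat qr$ and $\dot r$ are integrable on $[0,\infty)$.

It follows that $r$ has a limit $r_\infty$. Dominated convergence in \eqref{yt} gives $\tilde y\to0$, and then $\tilde x\to0$ and $\tilde w\to0$. Thus consensus holds and $w\to r_\infty\one$.

Finally, suppose $r_\infty\ne0$. Then $\hat q$ is integrable. Since $K_{ii}(t,\theta)\ge e^{-(t-\theta)}$, Eq.~\eqref{Q} gives $\hat q(s)\ge e^{-H}\int_s^{s+H}\iota_i(\theta,s)\,d\theta$. Integrating in $s$, we find $\sum_ja_{ij}\int_H^\infty\tau_{ij}\le e^H\int_0^\infty\hat q<\infty$ for every $i$.
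\end{proof}

The last lemma turns a wave into a growing oscillation.

\begin{lemma}\label{nec}
Let $0<\chi<4$ and $H=\chi\ln\gamma$, and suppose that some wave has $(1-\lambda_0)W\chi>4$. For all sufficiently large $\gamma$ there are $C^\infty$ periodic delays in $[0,H]$ under which \eqref{fast} fails to reach consensus.
\end{lemma}
\begin{proof}
Choose $\kappa\in(0,1-\lambda_0)$ with $\kappa W\chi>4$, and put
\[
c=\big((1-\kappa)I-\A^0\big)^{-1}\one\ge\one,\qquad P=TH/2,\qquad
\eta=3e^{-\kappa WH/2}=o(\varepsilon).
\]
By (W1) and strong connectivity, there are phases $s_i$ with $s_i-s_j\equiv H\delta_{ij}\pmod{2P}$ on every link.

\emph{Step 1: a barrier.} Define
\[
\zeta_i(t)=\begin{cases}1-\eta c_ie^{-\kappa t},&t\le Hb_i,\\ -2-(t-Hb_i)/P,&t>Hb_i.\end{cases}
\]
We claim that, for large $\gamma$ and each $t\le Hb_i+2P$, there are times $t_j\in[t+H\delta_{ij}-H,\;t+H\delta_{ij}]$ such that
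\begin{equation}\label{bar}
\sum_ja_{ij}\zeta_j(t_j)-(1-\varepsilon)\zeta_i(t)-\dot\zeta_i(t)\ge\varepsilon/2 ,
\end{equation}
where $\dot\zeta_i$ is the left derivative.

For $t\le Hb_i$, take $t_j=\min(t+H\delta_{ij},Hb_j)$, which is allowed by (W2). Then $\zeta_j(t_j)\ge1-\eta c_je^{-\kappa(t+H\delta_{ij})}-\eta c_j$. So the left side of \eqref{bar} is at least
\[
\varepsilon-\eta|c|+\eta e^{-\kappa t}\Big[(1-\kappa-\varepsilon)c_i-\sum_ja_{ij}c_je^{-\kappa H\delta_{ij}}\Big].
\]
The bracket tends to $1$ as $\gamma\to\infty$, which proves \eqref{bar} in this case.

For $t>Hb_i$, take $t_j=\max(t+H\delta_{ij}-H,0)$. If $t_j\le Hb_j$, then $\zeta_j(t_j)\ge0$. Otherwise $t_j-Hb_j\le t-Hb_i$ by (W2). In both cases $\zeta_j(t_j)\ge\zeta_i(t)$, so the left side of \eqref{bar} is at least $1/P-4\varepsilon\ge\varepsilon/2$.

Now let $\phi_i(t)=\max_{k\in\mathbb Z}\zeta_i(t-s_i-2kP)$. For $t\in(Hb_i,Hb_i+2P]$ we have $\phi_i(s_i+t)=\max(\zeta_i(t),\zeta_i(t-2P))$. On the first half of this interval both terms are at most $-2$, because $Hb_i-P\le-WH/2$. So $\phi_i$ is $2P$-periodic, takes values in $[-4,1]$, is positive at $s_i$, and is piecewise Lipschitz with only downward jumps. By \eqref{bar}, almost everywhere,
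\begin{equation}\label{sub}
\dot\phi_i\le-(1-\varepsilon)\phi_i+\sum_ja_{ij}\sup_{[t-H,t]}\phi_j-\varepsilon/2 .
\end{equation}
Put $\psi_i(t)=-\phi_i(t+P)$. Then $\psi_i-\phi_i\ge1$.

\emph{Step 2: a growing solution.} Let $\nu=\varepsilon^2$, and let $\mathcal Y$ be the Banach space of continuous functions $Z:\mathbb R\to\mathbb R^n$ with $Z(t+P)=-Z(t)$. Given $Z\in\mathcal Y$, let $\tilde Z_i(t)$ be the point of $[\phi_i(t),\psi_i(t)]$ nearest to $Z_i(t)$. Then $\tilde Z$ is also antiperiodic and $|\tilde Z|\le4$. The bounded solution of $\dot X=-(\varepsilon+\nu)X+\varepsilon\tilde Z$ is
\[
X(t)=\frac{\varepsilon}{1+e^{-(\varepsilon+\nu)P}}\int_0^Pe^{-(\varepsilon+\nu)s}\tilde Z(t-s)\,ds ,
\qquad\text{so}\qquad |X|\le4\varepsilon P .
\]
Let $f_j^+(t)$ and $f_j^-(t)$ be the supremum and infimum of $e^{-\nu\tau}\tilde Z_j(t-\tau)$ over $\tau\in[0,H]$. Let $\vartheta_i(t,Y_i)$ be $(\psi_i-Y_i)/(\psi_i-\phi_i)$ truncated to $[0,1]$. Consider the scalar equations
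\begin{equation}\label{Y}
\dot Y_i=-(1-\varepsilon+\nu)Y_i+\sum_ja_{ij}\big(\vartheta_if_j^++(1-\vartheta_i)f_j^-\big)-\varepsilon X_i .
\end{equation}
The right side is Lipschitz in $Y_i$ with slope at most $-1/2$. So there is exactly one solution bounded on $\mathbb R$, and it depends continuously on $Z$. The equation is invariant under $(t,Y_i)\mapsto(t+P,-Y_i)$, so $Y\in\mathcal Y$.

At $Y_i=\phi_i$ we have $\vartheta_i=1$. By \eqref{sub}, the right side of \eqref{Y} is then at least
\[
\dot\phi_i+\varepsilon/2-4\nu(1+H)-4\varepsilon^2P\ge\dot\phi_i .
\]
Thus $\phi_i$ is a bounded subsolution whose jumps are downward, and so $Y_i\ge\phi_i$. Antiperiodicity gives $Y_i\le\psi_i$. The functions $Y$ are uniformly bounded and uniformly Lipschitz. By Schauder's theorem the map $Z\mapsto Y$ has a fixed point, and for it $Y=Z=\tilde Z\ne0$.

Put $y=e^{\nu t}Y$ and $x=e^{\nu t}X$. The number $e^{\nu t}(\vartheta_if_j^++(1-\vartheta_i)f_j^-)$ lies between the extreme values of $y_j$ on $[t-H,t]$. Let $\tau_{ij}(t)$ be the least $\tau\in[0,H]$ for which $y_j(t-\tau)$ equals this number. These delays are Borel and $P$-periodic. With them, $(x,y)$ solves \eqref{fast} and is multiplied by $-e^{\nu P}$ over each period.

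\emph{Step 3: smoothing.} Fix a multiple $P'\ge H$ of $P$. Consider the solution operator of \eqref{fast} over $[0,P']$ on the H\"older space $C^{1/2}([-H,0])$. It maps bounded sets to uniformly Lipschitz sets, so it is compact. By Step 2 it has an eigenvalue outside the unit circle.

Replacing the delays $\tau$ by $\tau'$ introduces a forcing term whose $L_2$ norm is at most a constant times $\|\tau-\tau'\|_{L_1[0,P']}^{1/2}$, uniformly over histories in the unit ball. The change in the solution then has a small derivative in $L_2$, and so is small in $C^{1/2}$. The operator therefore depends continuously in norm on the delays in $L_1$. Consequently an eigenvalue outside the unit circle persists when the delays are mollified. Mollified delays are smooth and periodic, with values in $[0,H]$.

\emph{Step 4: the growth is not synchronous.} Suppose consensus held for the smooth delays. The exponentially growing complex solution given by the eigenvalue would then have identical components. By the intermediate value theorem, its real and imaginary parts would each solve \eqref{fast} for one node with $\A=(1)$ and some Borel delay in $[0,H]$. For that graph $\rho=1$. Since $\chi<4$, Lemma~\ref{suf} shows that $w$ converges, so $x$ and $y$ grow at most linearly. This is a contradiction.
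\end{proof}

We can now state the main result. Let $\ell_-$ be the greatest common divisor of the cycle lengths in $R$. Let $\ell_+$ be the least integer such that every link in $R$ lies on a cycle of length at most $\ell_+$.

\begin{theorem}\label{t3}
Fix a network with a directed spanning tree, and let $\rho$ and $\rho_\A$ be given by \eqref{rho}. The delay margin of \eqref{sys} under Assumption~\ref{as} satisfies
\begin{equation}\label{main}
\frac4\rho\;\le\;\liminf_{\gamma\to\infty}\frac{\gamma\,h^*(\gamma)}{\ln\gamma}
\;\le\;\limsup_{\gamma\to\infty}\frac{\gamma\,h^*(\gamma)}{\ln\gamma}\;\le\;\frac4{\rho_\A},
\end{equation}
where
\begin{equation}\label{comb}
\max\Big(\ell_-,\frac n{n-1}\Big)\le\rho_\A\le\rho\le\ell_+\le n .
\end{equation}
The upper bound remains true if only $C^\infty$ periodic delays are admitted. The supremum of $\rho_\A$ over all positive weights on the links of the given graph equals $\rho$. Hence, for every such graph, $4/\rho$ is the largest constant for which the lower bound holds with all weights.
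\end{theorem}
\begin{proof}
We begin with \eqref{comb}. The choice $\delta\equiv1$, $b\equiv0$, $T=\ell_-$ is a wave. Numbering the root nodes $1,\dots,n$, so is
\[
\delta_{ij}=\frac{(i-j)\bmod n}{n-1},\qquad b\equiv0,\qquad T=\frac n{n-1}.
\]
In both waves all lags are positive, so $\lambda_0=0$. This gives the lower bound on $\rho_\A$. In any wave, a link of positive lag lies on a cycle of length at most $\ell_+$. Summing (W2) around this cycle and using (W1) gives $T\le\ell_+$.

Let $0<\chi<4/\rho$ and $h=\chi\ln\gamma/\gamma$. For large $\gamma$ the root component settles by Lemma~\ref{suf}, and condition (a) of Lemma~\ref{fol} holds by \eqref{g}. This proves the lower bound in \eqref{main}.

Since $\rho_\A>1$, the interval $(4/\rho_\A,4)$ is nonempty. For each $\chi$ in it, Lemma~\ref{nec} gives smooth periodic delays inside $R$ for which consensus fails. We set the other delays to zero, so that Assumption~\ref{as} holds. This proves the upper bound.

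Finally, fix a wave and a link $j_0\to i_0$ of positive lag. Take a directed spanning tree of $R$ rooted at $i_0$. Together with $j_0\to i_0$, it selects one incoming link at each node of $R$. Let the weights of the selected links tend to one. Then $\A^0$ tends to a matrix supported on the tree, which is nilpotent. So $\lambda_0\to0$, and the supremum of $\rho_\A$ over all weights is at least $W$. As the wave was arbitrary, this supremum equals $\rho$.
\end{proof}

\begin{corollary}\label{cor}
If $\ell_-=\ell_+=\ell$, then $h^*(\gamma)\sim4\ln\gamma/(\ell\gamma)$ as $\gamma\to\infty$, for every choice of weights. This covers a root component that is a directed ring ($\ell=n$) and every connected bipartite undirected network ($\ell=2$). On every connected undirected network, both limits in \eqref{main} lie in $[2,4)$.
\end{corollary}
\begin{proof}
Apply \eqref{main} and \eqref{comb}. In an undirected network every link lies on a cycle of length two.
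\end{proof}

\section{Example}
We revisit the four spacecraft simulated in \cite{ns}, using closed-form calculations. The links are $1\to2$, $2\to3$, $3\to1$ and $2\to4$. The root component is a directed ring of length three and $\A_F=0$, so condition (a) of Lemma~\ref{fol} always holds. The exact gain threshold is $\gamma_0=1/\sqrt6\approx0.408$, compared with the value $1.414$ used in \cite{ns}.

Take $\gamma=5$, as in \cite{ns}. On the ring $\A$ is unitary, so $\beta_2=0$ and $\mathbf T(\jmath\omega)$ is normal. The eigenvalue $\lambda=0$ of $L$ contributes $0$ to $\beta_1$ and $1$ to $\beta_3$. For $\lambda=(3\pm\jmath\sqrt3)/2$, the corresponding eigenvalue of $\mathbf T(\jmath\omega)$ is $1/Z$ with $Z=\jmath\omega+\lambda(5-\jmath/\omega)$, and
\[
|Z|^2=\omega^2\pm5\sqrt3\,\omega+72+\frac3{\omega^2}\ge\max\Big(\frac{213}{4},\;\frac{71}{96}\,\omega^2\Big).
\]
Hence $\beta_1<0.14$ and $\beta_3<1.17$, and \eqref{dir} holds with $h=0.16$.

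In the other direction, give all links the constant delay
\[
\tau_c=\frac{2\arctan(\sqrt2\gamma)-\pi/3}{\sqrt2}\approx1.282\ \text{s}.
\]
Then $x_k=\cos(\sqrt2t-2\pi k/3)$, $k=1,2,3$, solves \eqref{sys} on the ring and never reaches consensus. This delay is within the limits of Table 2 of \cite{ns}. Thus
\[
0.16\ \text{s}\le h^*(5)\le1.283\ \text{s},
\]
and the reported bound of $9.6346$ s does not hold.

The delay $\tau_c$ increases with $\gamma$. The margin for time-varying delays behaves in the opposite way at high gain: by Corollary~\ref{cor}, $h^*(\gamma)\sim\frac43\ln\gamma/\gamma$.

\section{Summary and Conclusions}
For the control law \eqref{sys} with delays obeying Assumption~\ref{as}, the delay margin is positive exactly when the delay-free formation reaches consensus, and Theorems~\ref{t1} and~\ref{t2} bound it explicitly from below. For a fixed network it has order $\ln\gamma/\gamma$ at high gain, and $4/\rho$ is the best constant that depends on the topology alone. On connected bipartite undirected networks the margin is asymptotic to $2\gamma$ at low gain and to $2\ln\gamma/\gamma$ at high gain.

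Three questions remain open. Theorem~\ref{t3} gives no explicit gain beyond which its estimates apply. For fixed weights with $\rho_\A<\rho$, it brackets the constant without determining it. Finally, the destabilizing delays may have large derivatives, so the margin under a prescribed bound on $|\dot\tau_{ij}|$ could be larger.

\end{document}
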